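# A short proof of the central limit theorem for the Benjamini-Hochberg false discovery proportion under a factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kluger and Owen proved a conditional central limit theorem for the false discovery proportion of the Benjamini-Hochberg procedure when the test statistics follow a factor model with strongly mixing noise. Their proof combines a functional central limit theorem, obtained by chaining, with the functional delta method. We give a proof that uses neither. Chebyshev's inequality on a single geometric grid reduces the false discovery proportion to a sum of bounded variables, and a short blocking argument shows that this sum is asymptotically normal. The proof needs only summable mixing coefficients, which is less than the original theorem assumes.

## 1. Introduction

The procedure of Benjamini and Hochberg (1995), abbreviated BH, is designed to control the mean of the false discovery proportion (FDP). A single study produces only one FDP, and with correlated test statistics it can lie far from its mean. Central limit theorems (CLTs) for the FDP quantify this variation.

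For independent $p$-values, Genovese and Wasserman (2004) treated the FDP as a stochastic process indexed by the rejection threshold. Neuvial (2008) obtained a CLT for BH by the functional delta method, and Izmirlian (2020) gave a proof based on randomly stopped processes. Wu (2008) derived linear expansions of the BH threshold and the FDP when the $p$-values are independent given which hypotheses are null. His argument rests on an exponential oscillation inequality for independent uniform variables.

For dependent test statistics, Farcomeni (2007) considered stationary mixing $p$-values, and Delattre and Roquain (2011, 2016) considered weakly correlated Gaussian statistics. Kluger and Owen (2024), henceforth KO, allowed both a factor component and nonstationary strongly mixing noise. Their main result, Theorem 3.1, is a CLT for the FDP conditional on the factor.

The only proof of that theorem we know of is theirs. It obtains finite dimensional limits from Neumann (2013), bounds bracketing numbers, and applies the functional CLT of Andrews and Pollard (1994). It then computes four Hadamard derivatives and applies the functional delta method. This paper contributes the following:

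1. A proof of KO's Theorem 3.1, and of their Theorem 3.2 on the number of false discoveries, without chaining, higher moment inequalities, weak convergence of processes or Hadamard derivatives. It quotes only the covariance inequality for bounded mixing variables and Lindeberg's CLT for independent variables.
2. Weaker hypotheses. The mixing coefficients need only be summable, and covariances need to converge at only one threshold.

To qualify point 1, KO's variance formula divides by a constant $c_G$, so their statement presupposes $c_G\ne0$. We list this requirement explicitly. Section 5.2 shows that it does not follow from their numbered conditions.

The proof is short because it asks for less than a functional CLT. A functional CLT controls the empirical distribution function to precision $m^{-1/2}$ throughout an interval, where $m$ is the number of tests. A grid that fine has too many points for Chebyshev's inequality. BH depends only on where this function last meets a line, and away from the limiting crossing point we can tolerate an error proportional to the distance from it. A geometric grid then suffices, and on it the Chebyshev bounds are summable.

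The devices we use are classical. The weighted bound in Lemma 4.1, the geometric subdivision behind it, and its use in solving an estimating equation come from Huber's (1967) work on M-estimators with independent data; see also Pollard (1985). Ghosh (1971) treated sample quantiles using monotonicity and second moments. Sharipov and Wendler (2013) did the same under summable mixing coefficients, with a variance bound like our (4). Lemma 4.2 is Bernstein's blocking argument, as used for stationary sequences by Ibragimov (1962). The closest result for BH is Wu's expansion. What we add is that these devices suffice for the whole of KO's theorem.

Section 2 gives the model and conditions, Section 3 states the theorems, and Section 4 proves them. Section 5 has two examples concerning the conditions, neither of which is used in the proof. Section 6 is a brief discussion.

## 2. Setup and definitions

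We follow the notation of KO closely and keep their numbering of the conditions.

### 2.1 Two-group mixture model with factors

For each $m$, let $H_{m1},\dots,H_{mm}$ be independent $\mathrm{Bern}(\pi_1^{(m)})$ variables, where $H_{mi}=0$ means that hypothesis $i$ is null. Put $\pi_0^{(m)}=1-\pi_1^{(m)}$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail probability. The $p$-values are

$$P_{mi}=\bar\Phi\big(\mu_AH_{mi}+\boldsymbol L_{mi}^{\mathsf T}\boldsymbol W+\varepsilon_{mi}\big),\qquad 1\le i\le m.$$

Here $\mu_A>0$, the loadings $\boldsymbol L_{mi}\in\mathbb R^k$ are deterministic, and $\boldsymbol W\sim\mathcal N(0,I_k)$. The noise $(\varepsilon_{mi})_{i\le m}$ is a centered Gaussian vector with $\operatorname{var}(\varepsilon_{mi})=1-\|\boldsymbol L_{mi}\|_2^2>0$. The indicators, the factor and the noise are mutually independent.

From now on all probabilities are conditional on a fixed value $\boldsymbol W=\boldsymbol w$. Thus $P_{mi}$ is a function of $\xi_{mi}=(\varepsilon_{mi},H_{mi})$. For $r\in\{0,1\}$, its distribution function given $H_{mi}=r$ is

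$$\gamma_{mir}(t)=\bar\Phi\bigg(\frac{\bar\Phi^{-1}(t)-\mu_Ar-\boldsymbol L_{mi}^{\mathsf T}\boldsymbol w}{\sqrt{1-\|\boldsymbol L_{mi}\|_2^2}}\bigg).$$

Define

$$\hat F_{m,r}(t)=\frac1m\sum_{i=1}^mI\{H_{mi}=r,\ P_{mi}\le t\},\qquad F_{m,r}(t)=\mathbb E\hat F_{m,r}(t)=\frac{\pi_r^{(m)}}m\sum_{i=1}^m\gamma_{mir}(t),$$

and set $W_{m,r}=\sqrt m(\hat F_{m,r}-F_{m,r})$ and $\hat G_m=\hat F_{m,0}+\hat F_{m,1}$.

### 2.2 The BH procedure

Fix $q\in(0,1)$. Let $P_{m(1)}\le\dots\le P_{m(m)}$ be the ordered $p$-values, with $P_{m(0)}=0$. BH rejects the hypotheses with the $R_m$ smallest $p$-values, where

$$R_m=\max\{0\le j\le m: P_{m(j)}\le qj/m\}.$$

If $V_m$ of them are null, then $\mathrm{FDP}_m=V_m/\max\{R_m,1\}$. We work with the threshold $T_m=qR_m/m\le q$, which solves an equation exactly.

**Proposition 2.1.** *$T_m$ is the largest $t\in[0,1]$ with $\hat G_m(t)\ge t/q$. Moreover $\hat G_m(T_m)=T_m/q$ and $V_m/m=\hat F_{m,0}(T_m)$.*

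*Proof.* Suppose that $\hat G_m(t)\ge t/q$, and put $j=m\hat G_m(t)$. Then $P_{m(j)}\le t\le qj/m$, so $j\le R_m$, and hence $t\le q\hat G_m(t)\le T_m$. This applies to $t=T_m$, because $P_{m(R_m)}\le T_m$. Therefore $q\hat G_m(T_m)=T_m$. Exactly $R_m$ of the $p$-values are thus at most $T_m$, and these are the rejected ones. ∎

### 2.3 Definitions and conditions

**Condition 1.** $S_L=\sup_{m,i}\|\boldsymbol L_{mi}\|_2^2<1$.

For $d\ge1$, let $\alpha(d)$ be the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over all $m$ and $n$, all $E\in\sigma(\xi_{mi}:i\le n)$ and all $E'\in\sigma(\xi_{mi}:i\ge n+d)$. Set $\alpha(0)=1$. The sequence $\alpha(d)$ is nonincreasing.

**Condition 2.** $A=\sum_{d\ge0}\alpha(d)<\infty$.

**Note about Condition 2.** KO require $\sum_{d\ge1}d^{Q-2}\alpha(d)^{\gamma/(Q+\gamma)}<\infty$ for a suitable even $Q>2$ and $\gamma>0$. Each term of their series is at least $\alpha(d)$, so their condition implies ours.

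**Condition 3.** The limit $F_r(t)=\lim_mF_{m,r}(t)$ exists for $t\in[0,1]$ and $r\in\{0,1\}$.

Put $G=F_0+F_1$. The *Simes point* is $\tau_*=\sup\{t\in(0,1):G(t)\ge t/q\}$, with $\sup\emptyset=0$. Since $G\le1$, we have $\tau_*\le q$.

**Condition 4.** $\tau_*>0$.

**Condition 5.** The limit $c^{(r,r')}=\lim_m\operatorname{cov}\big(W_{m,r}(\tau_*),W_{m,r'}(\tau_*)\big)$ exists for $r,r'\in\{0,1\}$.

**Note about Conditions 4 and 5.** KO also assume that $\tau_*$ is an isolated point at which $G(t)-t/q$ changes sign. Their Conditions 3 and 5 make the diagonal and off-diagonal parts of the covariance converge separately, for all pairs of thresholds in an interval around $\tau_*$. Our $c^{(r,r')}$ is their $c^{(r,r')}(\tau_*,\tau_*)$.

**Condition 6.** $F_0$ and $F_1$ have derivatives at $\tau_*$, and $c_G=1/q-G'(\tau_*)$ is nonzero.

**Note about Condition 6.** KO list only differentiability. If $c_G=0$, the variances in their theorems are undefined, so the second clause excludes no case in which those theorems make an assertion.

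**Condition 7.** There are $a\in(0,\tau_*)$ and $b\in(q,1)$ such that $\sqrt m\sup_{t\in[a,b]}|F_{m,r}(t)-F_r(t)|\to0$ for $r\in\{0,1\}$.

**Note about Condition 7.** KO impose this on their focal interval, which by definition has this form.

## 3. Statement of the theorems

In both theorems the limiting variance may be zero.

**Theorem 3.1.** *Suppose that Conditions 1–7 hold at $\boldsymbol w$. Then, conditionally on $\boldsymbol W=\boldsymbol w$,*

$$\sqrt m\Big(\mathrm{FDP}_m-\frac{qF_0(\tau_*)}{\tau_*}\Big)\xrightarrow{d}\mathcal N(0,\sigma_L^2),$$

*where*

$$\sigma_L^2=\frac{q^2}{\tau_*^2}\Big((1+\alpha_*)^2c^{(0,0)}+\alpha_*^2c^{(1,1)}+2\alpha_*(1+\alpha_*)c^{(1,0)}\Big),\qquad \alpha_*=\frac{F_0'(\tau_*)-F_0(\tau_*)/\tau_*}{c_G}.$$

**Theorem 3.2.** *In the same setting,*

$$\sqrt m\Big(\frac{V_m}m-F_0(\tau_*)\Big)\xrightarrow{d}\mathcal N(0,\sigma_R^2),$$

*where*

$$\sigma_R^2=(1+\beta_*)^2c^{(0,0)}+\beta_*^2c^{(1,1)}+2\beta_*(1+\beta_*)c^{(1,0)},\qquad\beta_*=\frac{F_0'(\tau_*)}{c_G}.$$

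By the notes in Section 2.3, these statements contain Theorems 3.1 and 3.2 of KO.

## 4. Proof of Theorems 3.1 and 3.2

Conditions 1–7 are in force throughout this section.

### 4.1 Background needed for the proof

We quote two textbook results.

*The covariance inequality* (Hall and Heyde, 1980, Theorem A.5). If $X$ is a bounded real function of $(\xi_{mi})_{i\le n}$ and $Y$ is a bounded real function of $(\xi_{mi})_{i\ge n+d}$, then

$$|\mathbb E(XY)-\mathbb E(X)\mathbb E(Y)|\le4\|X\|_\infty\|Y\|_\infty\,\alpha(d).\tag{1}$$

Splitting into real and imaginary parts gives (1) for complex variables, with 16 in place of 4. If each $Y_i$ is a real function of $\xi_{mi}$ with $|Y_i|\le1$, then summing (1) over pairs gives

$$\operatorname{var}\Big(\sum_{i\in J}Y_i\Big)\le8A|J|\qquad\text{for every }J\subseteq\{1,\dots,m\}.\tag{2}$$

In particular, $W_{m,r}(t)=O_p(1)$ for each fixed $t$.

*Lindeberg's CLT* (Billingsley, 1995, Theorem 27.2), in the following special case. Suppose that for each $m$ the variables $B_{m1},\dots,B_{mK_m}$ are independent and centered, that $\max_j\|B_{mj}\|_\infty\to0$, and that $\sum_j\operatorname{var}(B_{mj})\to\sigma^2$. Then $\sum_jB_{mj}\xrightarrow{d}\mathcal N(0,\sigma^2)$. When $\sigma=0$ this is just Chebyshev's inequality.

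### 4.2 Two helpful lemmas

The first lemma will let us replace the random threshold $T_m$ by $\tau_*$.

**Lemma 4.1.** *For $r\in\{0,1\}$,*

$$\sup_{t\in[a,b]}\frac{|W_{m,r}(t)-W_{m,r}(\tau_*)|}{1+\sqrt m\,|t-\tau_*|}\xrightarrow{p}0.$$

*Proof.* Write $D(t)=W_{m,r}(t)-W_{m,r}(\tau_*)$. By Condition 1, there is a constant $C$, free of $m$ and $i$, such that

$$0\le\gamma_{mir}'(t)\le\frac{\varphi(0)}{\sqrt{1-S_L}\;\varphi(\bar\Phi^{-1}(t))}\le C\qquad\text{for }t\in[a,b].\tag{3}$$

**One point.** Let $t\in[a,b]$. Up to sign, $\sqrt m\,D(t)$ is the centered sum of the indicators of the events

$$E_i=\{H_{mi}=r,\ \min(t,\tau_*)<P_{mi}\le\max(t,\tau_*)\}.$$

The covariance of the $i$th and $j$th indicators is at most $\alpha(|i-j|)$ in absolute value. It is also at most $\Pr(E_i)\le C|t-\tau_*|$ in absolute value. Hence

$$\mathbb E\big(D(t)^2\big)\le v(|t-\tau_*|),\qquad\text{where }v(x)=2\sum_{d\ge0}\min\{Cx,\alpha(d)\}.\tag{4}$$

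The function $v$ is nondecreasing and bounded by $2A$. By dominated convergence, $v(x)\to0$ as $x\downarrow0$.

**The grid.** Fix $\delta\in(0,1)$. For $j\ge0$ put

$$u_j=(1+\delta)^j,\qquad t_j=\min\{b,\ \tau_*+(u_j-1)/\sqrt m\}.$$

By Chebyshev's inequality,

$$\Pr\big(|D(t_j)|>\delta u_j\text{ for some }j\big)\le\sum_{j\ge0}\frac{v(u_j/\sqrt m)}{\delta^2u_j^2}\longrightarrow0.\tag{5}$$

The limit holds because each term tends to zero and is dominated by the summable sequence $2A\delta^{-2}u_j^{-2}$.

**Between grid points.** Suppose that the event in (5) does not occur. Given $t\in(\tau_*,b]$, choose $j$ with $t_j<t\le t_{j+1}$. Then $t_j<b$, so $u_j\le1+\sqrt m(t-\tau_*)$. Also $\sqrt m(t_{j+1}-t_j)\le\delta u_j$. Since $\hat F_{m,r}$ is nondecreasing and $F_{m,r}$ is $C$-Lipschitz by (3),

$$D(t_j)-C\delta u_j\le D(t)\le D(t_{j+1})+C\delta u_j.$$

As $u_{j+1}\le2u_j$, this gives

$$|D(t)|\le(2+C)\delta u_j\le(2+C)\,\delta\,\big(1+\sqrt m\,|t-\tau_*|\big).$$

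For $t\in[a,\tau_*)$, use the grid $t_j=\max\{a,\ \tau_*-(u_j-1)/\sqrt m\}$ and exchange $t_j$ and $t_{j+1}$ in the two-sided bound. So the supremum in the lemma is at most $(2+C)\delta$ with probability tending to one. Since $\delta$ was arbitrary, the lemma follows. ∎

The second lemma is a known scalar CLT. We prove it so that the argument rests on no limit theorem for dependent variables.

**Lemma 4.2.** *Let each $Y_{mi}$ be a centered real function of $\xi_{mi}$, bounded uniformly in $m$ and $i$. Put $S_m=m^{-1/2}\sum_{i=1}^mY_{mi}$. If $\operatorname{var}(S_m)\to\sigma^2$, then $S_m\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*Proof.* Rescale so that $|Y_{mi}|\le1$. Since $\alpha(d)$ is nonincreasing and summable, $d\,\alpha(d)\to0$. Put $\ell=\lceil\sqrt m/n^2\rceil$. For each fixed integer $n\ge1$, as $m\to\infty$,

$$\ell\to\infty,\qquad n/\sqrt m\to0,\qquad n^3\ell\,\alpha(\ell)\to0.$$

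Let $n=n_m\to\infty$ slowly enough that these three limits persist.

Cut $\{1,\dots,m\}$ into consecutive blocks of lengths $n\ell,\ell,n\ell,\ell,\dots$, truncating the last block. Let $B_1,\dots,B_K$ be the contributions of the long blocks to $S_m$. Then

$$|B_j|\le\frac{n\ell}{\sqrt m}\le\frac1n+\frac n{\sqrt m}\to0,\qquad K-1\le\frac m{n\ell}\le n^3\ell.$$

The short blocks contain at most $m/n$ indices, so (2) gives $\operatorname{var}(S_m-\sum_jB_j)\le8A/n\to0$. It therefore suffices to treat $\sum_jB_j$, whose variance also tends to $\sigma^2$.

Indices in different long blocks differ by more than $\ell$. Applying (1) to pairs of such indices gives

$$\Big|\operatorname{var}\Big(\sum_jB_j\Big)-\sum_j\operatorname{var}(B_j)\Big|\le8\sum_{d>\ell}\alpha(d)\to0.$$

Applying (1) to split off one factor at a time gives, for real $\theta$,

$$\Big|\mathbb E\prod_je^{\mathrm i\theta B_j}-\prod_j\mathbb Ee^{\mathrm i\theta B_j}\Big|\le16(K-1)\alpha(\ell)\le16n^3\ell\,\alpha(\ell)\to0.$$

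By Lindeberg's CLT for independent copies of the $B_j$, the second product tends to $e^{-\theta^2\sigma^2/2}$. ∎

### 4.3 Proofs of Theorems 3.1 and 3.2

Write $Z_r=W_{m,r}(\tau_*)$, which is $O_p(1)$, and $U_m=\sqrt m(T_m-\tau_*)$.

**Placing $T_m$ in $[a,b]$.** By Condition 7, $G$ is a uniform limit of continuous functions on $[a,b]$, so it is continuous there. The definition of $\tau_*$ then gives $G(\tau_*)=\tau_*/q$, and $G(t)<t/q$ on $(\tau_*,b]$. By Condition 6 we can write

$$t/q-G(t)=h(t)(t-\tau_*),\tag{6}$$

with $h$ continuous on $[a,b]$ and $h(\tau_*)=c_G\ne0$. Since $h>0$ on $(\tau_*,b]$, we have $c_G>0$. Moving $a$ closer to $\tau_*$ preserves Condition 7, so we may assume that $h\ge h_0$ on $[a,b]$ for a constant $h_0>0$.

Now (6) gives $G(a)>a/q$, and $\hat G_m(a)\xrightarrow{p}G(a)$ by (2) and Condition 3. By Proposition 2.1, $a\le T_m\le q<b$ with probability tending to one. We work on this event, which does not affect any $o_p$ statement.

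**Linearizing $T_m$.** Lemma 4.1 at $t=T_m$, together with Condition 7, gives

$$\sqrt m\big(\hat F_{m,r}(T_m)-F_r(T_m)\big)=Z_r+o_p(1)(1+|U_m|).\tag{7}$$

Sum over $r$, and use $\hat G_m(T_m)=T_m/q$ and (6). The result is

$$h(T_m)\,U_m=Z_0+Z_1+o_p(1)(1+|U_m|).$$

With probability tending to one, the $o_p(1)$ factor is at most $h_0/2$ in absolute value, and then $|U_m|\le1+2|Z_0+Z_1|/h_0$. Thus $U_m=O_p(1)$. It follows that $T_m\xrightarrow{p}\tau_*$ and $h(T_m)\xrightarrow{p}c_G$, so

$$U_m=(Z_0+Z_1)/c_G+o_p(1).\tag{8}$$

**Linearizing $V_m$ and $\mathrm{FDP}_m$.** Take $r=0$ in (7) and use the differentiability of $F_0$ at $\tau_*$. With (8), this yields

$$\begin{aligned}\sqrt m\Big(\frac{V_m}m-F_0(\tau_*)\Big)&=Z_0+F_0'(\tau_*)U_m+o_p(1)\\&=(1+\beta_*)Z_0+\beta_*Z_1+o_p(1).\end{aligned}\tag{9}$$

Since $T_m>0$, we have $\mathrm{FDP}_m=(q/T_m)(V_m/m)$. By (8) and (9),

$$\begin{aligned}\sqrt m\Big(\mathrm{FDP}_m-\frac{qF_0(\tau_*)}{\tau_*}\Big)&=\frac q{T_m}\bigg(\sqrt m\Big(\frac{V_m}m-F_0(\tau_*)\Big)-\frac{F_0(\tau_*)}{\tau_*}U_m\bigg)\\&=\frac q{\tau_*}\big((1+\alpha_*)Z_0+\alpha_*Z_1\big)+o_p(1).\end{aligned}\tag{10}$$

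**Taking the limit.** For any constant $x$, the variable $(1+x)Z_0+xZ_1$ is a sum of the form in Lemma 4.2. By Condition 5 its variance tends to

$$(1+x)^2c^{(0,0)}+x^2c^{(1,1)}+2x(1+x)c^{(1,0)}.$$

Applying that lemma with $x=\alpha_*$ in (10) proves Theorem 3.1. Applying it with $x=\beta_*$ in (9) proves Theorem 3.2. ∎

## 5. Two examples concerning the conditions

In both examples $\pi_1^{(m)}=\pi_1\in(0,1)$ is fixed, and we write $z=\bar\Phi^{-1}(t)$. When all loadings vanish, $G$ equals

$$G_1(t)=\pi_0t+\pi_1\bar\Phi(z-\mu_A).$$

This function is strictly concave, with $G_1(0)=0$ and $G_1'(0+)=\infty$.

### 5.1 Polynomially decaying correlations

This example shows that Condition 2 admits Gaussian models that KO's mixing condition excludes. Let all loadings be zero, and let $\operatorname{cov}(\varepsilon_{mi},\varepsilon_{mj})=|i-j|^{-3}/4$ for $i\ne j$.

The off-diagonal row sums of the covariance matrix are below $2/3$, so its eigenvalues exceed $1/3$. The block linking $\{i\le n\}$ to $\{i\ge n+d\}$ has row and column sums $O(d^{-2})$, and hence operator norm $O(d^{-2})$. For two jointly Gaussian families, the mixing coefficient is at most the largest correlation between their linear combinations (Kolmogorov and Rozanov, 1960). Adjoining the independent $H_{mi}$ leaves that coefficient unchanged, as one sees by conditioning on them. Thus $\alpha(d)=O(d^{-2})$, and Condition 2 holds.

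Conditions 1, 3 and 7 are immediate. Conditions 4 and 6 follow from the shape of $G_1$, and Condition 5 follows from stationarity and (1). However,

$$\alpha(d)\ge\Pr(\varepsilon_{m1}>0,\ \varepsilon_{m,1+d}>0)-\frac14=\frac{\arcsin(d^{-3}/4)}{2\pi}.$$

So $\sum_dd^2\alpha(d)=\infty$, and KO's series diverges for every admissible $Q$ and $\gamma$.

### 5.2 A crossing with $c_G=0$

In their supplement, KO infer $c_G>0$ from the sign change of $G(t)-t/q$ at $\tau_*$. A sign change gives only $c_G\ge0$, and equality can occur in this model.

Take $k=1$, $\boldsymbol w=0$ and independent noise. Give the first $\lfloor pm\rfloor$ tests loading $1/\sqrt2$ and the others loading zero. Then $G=(1-p)G_1+pG_2$, where

$$G_2(t)=\pi_0\bar\Phi(\sqrt2z)+\pi_1\bar\Phi\big(\sqrt2(z-\mu_A)\big).$$

Put $g_l(t)=tG_l'(t)-G_l(t)=t^2(G_l(t)/t)'$ for $l=1,2$. Direct calculation gives

$$-g_1(t)=\pi_1e^{-\mu_A^2/2}\int_z^\infty(e^{\mu_Ax}-e^{\mu_Az})\varphi(x)\,dx>0.$$

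As $t\downarrow0$, we have $|g_1|\ge e^{-z^2/2-O(z)}$ and $|g_2|\le e^{-z^2+O(z)}$, so $g_2/|g_1|\to0$. As $t\uparrow1$, this ratio tends to $-1/\pi_1$. It is positive somewhere, because $G_2(t)/t$ has limits $0$ and $1$ at the two endpoints. Hence it attains a positive maximum $M$ at some $t_0\in(0,1)$.

Choose $p=1/(1+M)$. Then $t^2(G(t)/t)'=p(g_2-M|g_1|)\le0$, with equality at $t_0$. The function $G(t)/t$ is real analytic and nonconstant on $(0,1)$, so it decreases strictly to $1$.

Now set $q=t_0/G(t_0)\in(0,1)$. Then $G(t)-t/q$ has exactly one zero in $(0,1)$, at $\tau_*=t_0$, and changes sign there. KO's other conditions hold because the noise is independent and there are just two loadings, whose proportions converge at rate $1/m$. Yet $G'(\tau_*)=G(\tau_*)/\tau_*=1/q$, so $c_G=0$.

## 6. Discussion

Equation (10) says that, given the factor, the FDP fluctuates like a weighted count of the null and nonnull $p$-values below the fixed threshold $\tau_*$. Its derivation uses the mixing assumption only for pairs of tests. Dependence among larger groups matters only in Lemma 4.2. The Gaussian model enters only through the Lipschitz bound (3), so the same proof covers other $p$-value distributions that are uniformly Lipschitz on $[a,b]$.

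The argument does not produce the functional CLT that KO establish along the way. Nor does it give a rate for the remainder in (10), as Wu (2008) does under conditional independence. Neither is needed for Theorems 3.1 and 3.2.
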